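# When does reweighting improve feature learning with many classes? An exactly solvable softmax network

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer softmax network is analyzed to determine how class-wise reweighting and resampling affect the learned features. The classes are Gaussian with common isotropic noise, their centers are isotropic Gaussian vectors in an unknown subspace, and their sizes take finitely many values. The network has an orthonormal linear feature layer and a last layer with weight decay, both trained by cross entropy. The input dimension, subspace dimension, width, number of classes and class sizes grow proportionally. We determine the global minimizers of this nonconvex problem rigorously.

When the weight decay equals the inverse signal-to-noise ratio, training without reweighting attains the largest overlap with the true subspace that any learning algorithm can guarantee, whatever the imbalance. Reweighting can improve the features if and only if the weight decay is mistuned, and square-root or class-balanced weights are never optimal. In a further limit of narrow features, the tuned unweighted network is also best for the rarest classes, and class balancing can reduce an overlap of 0.98 to zero.

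## 1 Introduction

Recognition datasets often contain thousands of classes of very different sizes. The usual remedy is to give rare classes more weight in the loss, or to resample the data. Kang et al. (2020) found that this is the wrong treatment for the feature layers of a deep neural network (DNN). Their best features came from training without rebalancing, and only the last layer needed correction. Cao et al. (2019) made a related observation.

Obuchi & Tanaka (2025) sought an explanation in a model with two Gaussian classes and one feature. Using the replica method, they found that equal weights are a stationary point of the overlap with the true feature when the variances agree and the bias is fixed at the midpoint. For more classes they treated a single feature with an unsupervised loss, and they left the supervised multiclass problem open. That problem contains the essential part of the experiment: many classes share features, which are trained jointly with a softmax classifier.

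In this paper we solve a Gaussian model of this kind. As in the binary model, the centers have norm of order one and the class sizes are of the order of the input dimension $N$. The number of classes and the number of features are now also of order $N$. The feature layer is linear and orthonormal, and the centers are Gaussian in a common subspace. There are three results.

1. **The trained network is determined explicitly** (Theorem 1). Although the logits are not small, the learned features are asymptotically the leading eigenvectors of a weighted scatter matrix of the class means.
2. **No reweighting is optimal among all algorithms** (Theorem 2). The weight decay that achieves this does not depend on the class sizes or the width. We also find every other optimal pair of weights and weight decay.
3. **For narrow features, rebalancing cannot beat this network even on the rare classes** (Theorem 3). In this limit, unweighted training with at most the optimal decay, square-root weighting and class balancing are ranked in this order. The last can fail completely.

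Section 2 gives the setup and related work. Section 3 states and proves the results, with two computations deferred to the appendices. Section 4 concludes.

## 2 Problem setup, formulation, and related work

### 2.1 Data-generation process

Let $U\in\mathbb R^{N\times r}$ be unknown, with orthonormal columns, and let $P=UU^\top$. Class $k\in\{1,\dots,K\}$ has $n_k$ samples

$$
x_{ki}=\mu_k+\xi_{ki},\qquad \mu_k=Ut_k,\qquad t_k\sim\mathcal N\!\left(0,\tfrac{\gamma}{r}I_r\right),\qquad \xi_{ki}\sim\mathcal N(0,I_N),
$$

where all $t_k$ and $\xi_{ki}$ are independent. The constant $\gamma>0$ is the signal-to-noise ratio, since $\|\mu_k\|^2\to\gamma$.

The classes form a fixed number $L$ of groups, and all classes in group $l$ have size $n_l$. The fraction of classes in group $l$ tends to $f_l>0$, and we write $\langle h\rangle=\sum_l f_lh_l$. As $N\to\infty$,

$$
K/N\to\kappa\in(0,\infty),\qquad r/N\to\rho\in(0,1),
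$$

and the ratios $\nu_l=n_l/r$ have limits $0<\nu_1<\dots<\nu_L$.

A group parameter with a class index $k$ takes the value of the group of $k$. We use the same symbol for a parameter and its limit. Random limits and $o(\cdot)$ terms are in probability, and "w.h.p." means with probability tending to one.

### 2.2 Classifier and loss

The features are $W^\top x$, where $W\in\mathbb R^{N\times d}$ satisfies $W^\top W=I_d$. This extends the fixed-norm constraint of the binary model. The width need not equal $r$. We assume

$$
d/N\to\delta\in(0,\min\{1,\kappa\}).
$$

The last layer has weights $v_k\in\mathbb R^d$ and biases $b_k$. With $\theta_k=Wv_k$ and weight decay $\lambda>0$, the loss is

$$
\mathcal H=\sum_{k,i}\omega_{ki}\Big[\log\sum_{j=1}^K e^{\theta_j\cdot x_{ki}+b_j}-\theta_k\cdot x_{ki}-b_k\Big]+\frac{\lambda r}{2}\sum_k\|v_k\|^2. \tag{1}
$$

All of $W,v,b$ are trained.

The sample weights $\omega_{ki}\ge0$ are deterministic and uniformly bounded. The classes of one group use the same list of weights. Put

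$$
s_k=\frac1{n_k}\sum_i\omega_{ki},\qquad \tau_k=\frac1{s_k^2n_k}\sum_i\omega_{ki}^2\ \ge 1 .
$$

These are assumed to converge, with $s_l>0$ and the normalization $\langle s\nu\rangle=\langle\nu\rangle$. Each group is treated in one of two ways.

- **Reweighting:** the weights within a class are equal, so $\tau_l=1$.
- **Resampling:** they are unequal, and the limit of $\tau_l$ exceeds $1$. For example, keeping a fraction $u$ of a class gives $\tau_l=1/u$.

The unweighted, square-root and class-balanced schemes are the reweightings $s=1$, $s\propto\nu^{-1/2}$ and $s\propto\nu^{-1}$.

Feature learning is measured by the overlap

$$
m_N(W)=\frac1r\operatorname{tr}(PWW^\top)\in[0,1].
$$

For two new classes drawn from the model, the squared distance between their centers in feature space is $2\gamma m_N(W)+o(1)$.

### 2.3 Random-matrix formulation

Define

$$
e_l=\frac{\gamma\nu_l}{\tau_l},\qquad c_l=\frac{s_l\nu_l}{s_l\nu_l+\lambda},\qquad a_l=\tau_ls_lc_l. \tag{2}
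$$

Let $\tilde x_k=\sum_i\omega_{ki}x_{ki}/\sum_i\omega_{ki}$ be the weighted class mean. The vectors $g_k=\sqrt{n_k/\tau_k}\,\tilde x_k$ are independent with laws $\mathcal N(0,I+e_kP)$. Set

$$
B=\frac1N\sum_k a_kg_kg_k^\top,
$$

and let $\hat P$ be the projector onto the $d$ leading eigenvectors of $B$.

We use the following case of the deterministic equivalent for Gram matrices (Hachem et al., 2007; for block traces, Wagner et al., 2012, Theorem 1). For $\operatorname{Im}z>0$,

$$
\tfrac1r\operatorname{tr}P(z-B)^{-1}\to G_1(z),\qquad \tfrac1{N-r}\operatorname{tr}(I-P)(z-B)^{-1}\to G_0(z).
$$

Here $G_j(z)=\int(z-x)^{-1}\sigma_j(dx)$, and $(\sigma_0,\sigma_1)$ is the unique pair of probability measures on $[0,\infty)$ for which

$$
\begin{gathered}
\frac1{G_0}=z-\kappa\Big\langle\frac{a}{1-a\Delta}\Big\rangle,\qquad 
\frac1{G_1}=z-\kappa\Big\langle\frac{a(1+e)}{1-a\Delta}\Big\rangle,\\
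\Delta_l=\rho(1+e_l)G_1+(1-\rho)G_0 .
\end{gathered}\tag{3}
$$

These will be the equations of state (EOS) of the network. The limiting spectral law of $B$ is $\sigma=\rho\sigma_1+(1-\rho)\sigma_0$.

**Lemma 1.** *The law $\sigma$ has no atom in $(0,\infty)$, and $\sigma(\{0\})\le(1-\kappa)_+$. Choose $x_\delta>0$ with $\sigma((x_\delta,\infty))=\delta$. Then*

$$
\tfrac1r\operatorname{tr}(P\hat P)\to m(s,\tau,\lambda):=\sigma_1((x_\delta,\infty)). \tag{4}
$$

*Moreover, any rank-$d$ projectors $\Pi$ with $\operatorname{tr}B(\hat P-\Pi)=o(N)$ satisfy $\|\hat P-\Pi\|_F^2=o(N)$.*

*Proof.* Suppose $\sigma(\{x\})>0$. Then every $|\Delta_l(x+iy)|$ diverges as $y\downarrow0$, so (3) gives $1/G_0,1/G_1\to x$. For $x>0$ this contradicts the divergence. For $x=0$, the identity

$$
z\{\rho G_1+(1-\rho)G_0\}=1-\kappa+\kappa\langle(1-a\Delta)^{-1}\rangle,
$$

which follows from (3), gives $\sigma(\{0\})=1-\kappa$. The matrix $B$ has $d+o(N)$ eigenvalues above $x_\delta$, and (4) follows.

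Let a symmetric matrix $A$ have eigenvalues $\Lambda_1\ge\Lambda_2\ge\cdots$ and leading rank-$d$ projector $P_A$. In its eigenbasis, for every $\varepsilon>0$,

$$
\begin{aligned}
\operatorname{tr}A(P_A-\Pi)&=\sum_{i\le d}(\Lambda_i-\Lambda_d)(1-\Pi_{ii})+\sum_{i>d}(\Lambda_d-\Lambda_i)\Pi_{ii}\\
&\ge\varepsilon\big(\|P_A-\Pi\|_F^2-\#\{i:|\Lambda_i-\Lambda_d|<\varepsilon\}\big).
\end{aligned}\tag{5}
$$

For $A=B$, the eigenvalue $\Lambda_d$ stays away from zero w.h.p. Since $\sigma$ has no positive atom, the count in (5) is an arbitrarily small fraction of $N$ when $\varepsilon$ is small. ∎

### 2.4 Related work

Sharp asymptotics for a fixed number of classes were obtained by Mignacco et al. (2020), Thrampoulidis et al. (2020), Loureiro et al. (2021) and Asgari et al. (2025). Lyu et al. (2025) and Stromberg et al. (2025) optimize margins and weights for imbalanced binary classifiers. These results do not cover a trained feature layer shared by a diverging number of classes. Niu et al. (2024) and Cai et al. (2026) give rates for estimating a subspace shared by many tasks. Ranking bounded weights requires the exact error.

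The closest results concern principal component analysis. For fixed rank and heteroscedastic samples, Hong et al. (2023) computed the overlap of weighted PCA and its optimal weights. The formula for $m_0$ in (13) and the coefficients $\beta_l$ below are theirs in different notation. Behne & Reeves (2022) found the Bayes limits in rank one. Besson et al. (2011) showed that the leading eigenspace is the optimal estimate under a Bingham posterior. Our contribution is to show that cross-entropy training produces these coefficients by itself when left unweighted, and to prove strict suboptimality of the alternatives at rank proportional to $N$.

The reduction of the softmax has several precedents. Owen (2007) showed that infinitely imbalanced logistic regression sees the rare class only through its mean. Arora et al. (2016) used concentration of softmax normalizers, and Huang et al. (2019) derived a quadratic approximation for small logits. Here the reduction must hold for logits of order one and for features that depend on the data. We obtain it from the variational formula of entropic optimal transport and the uniform Gaussianity of low-dimensional projections (see Bickel et al., 2018).

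## 3 Theoretical analysis

### 3.1 Overview

The assumptions of secs. 2.1 and 2.2 hold throughout. Section 3.2 solves the training problem. Section 3.3 compares the solution with arbitrary algorithms, and sec. 3.4 describes the optimal weights. Section 3.5 treats narrow features, and sec. 3.6 returns to the experiments.

### 3.2 Derivation of the trained network and the EOS

**Theorem 1.** *Let $(\hat W,\hat v,\hat b)$ minimize (1), exactly or up to an error $o(N^2)$.*

*(a) The features and the last layer satisfy*

$$
\frac1N\|\hat W\hat W^\top-\hat P\|_F^2\to0,\qquad \frac1K\sum_k\|\hat W\hat v_k-c_k\hat P\tilde x_k\|^2\to0 .
$$

*In particular, $m_N(\hat W)\to m(s,\tau,\lambda)$, as given by (3) and (4).*

*(b) Up to a common shift, $\hat b_k=\log(s_kn_k)-\frac12\|\hat v_k\|^2+o(1)$ for all but $o(K)$ classes.*

Index the samples by a single index $i$, and let $\Omega=\sum_i\omega_i\asymp N^2$. Put

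$$
p_i=\frac{\omega_i}{\Omega}\le \frac C{N^2},\qquad \pi_k=\frac{s_kn_k}{\Omega}\asymp\frac1N,\qquad \zeta_k=\frac{\lambda}{s_k\nu_k}=\frac1{c_k}-1 .
$$

Write $b_k=\log\pi_k+b_k'$. Up to an additive constant, $\mathcal H/\Omega$ equals

$$
\mathcal L=\sum_ip_i\log Z_i-\sum_k\pi_k(\theta_k\cdot\tilde x_k+b_k')+\frac12\sum_k\pi_k\zeta_k\|\theta_k\|^2,\qquad Z_i=\sum_k\pi_ke^{\theta_k\cdot x_i+b_k'} .
$$

There is a constant $R$ such that, w.h.p., the matrices with columns $\mu_k$ and $\tilde x_k$ have operator norm at most $R$. We work on this event.

**Lemma 2.** *Let $\xi\sim\mathcal N(0,I_N)$. W.h.p., $\sum_ip_ix_ix_i^\top\preceq CI$. For a fixed Lipschitz function $\phi$ and a fixed bounded Lipschitz function $f$, uniformly over $y,y'$ in a ball of fixed radius,*

$$
\sum_ip_i\phi(y\cdot x_i,y'\cdot x_i)-\mathbb E\phi(y\cdot\xi,y'\cdot\xi)\to0,\qquad 
\Big\|\sum_ip_if(y\cdot x_i)x_i-\mathbb E f(y\cdot\xi)\xi\Big\|\to0 .
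$$

*Proof.* The matrix bound follows from the usual norm bound for Gaussian matrices and from $\sum_k\pi_k\mu_k\mu_k^\top\preceq CI/N$. The latter also shows that replacing $x_i$ by $\xi_i$ in the first limit costs $O(N^{-1/2})$.

For fixed $y,y'$, Gaussian concentration bounds the probability of a deviation $\varepsilon$ by $2e^{-c\varepsilon^2N^2}$. By the matrix bound, the average is $O(1)$-Lipschitz in $(y,y')$. A union bound over a net of size $(C/\varepsilon)^{2N}$ proves the first limit.

For the second, test against a unit vector $u$ and clip $u\cdot x_i$ to $[-T,T]$. The first limit applies to the clipped product. By the matrix bound, clipping costs $O(1/T)$ uniformly. ∎

*Proof of Theorem 1.* For a rank-$d$ projector $\Pi$, define

$$
y_k=c_k\Pi\tilde x_k,\qquad Q(\Pi)=\frac12\sum_k\pi_k(1+\zeta_k)\|y_k\|^2=\frac{N}{2\Omega}\operatorname{tr}(\Pi B).
$$

The matrix with columns $y_k$ has norm at most $R$. Hence, for every vector $u$,

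$$
\sum_k\pi_k|y_k\cdot u|\le C\|u\|/\sqrt N. \tag{6}
$$

**Step 1: upper bound.** Take $\Pi=\hat P$, $\theta_k=y_k$ and $b_k'=-\|y_k\|^2/2$. At this point $\mathcal L=\sum_ip_i\log Z_i-Q(\hat P)$.

Condition on all $\mu_k$ and $\tilde x_k$, which fixes the $y_k$. The samples are then jointly Gaussian with covariance at most the identity. A sample $i$ of class $k$ has conditional mean

$$
x_i^\circ=\mu_k+\frac{\omega_i}{\tau_ks_k}(\tilde x_k-\mu_k),
$$

which has bounded norm. By (6), the conditional mean of $Z_i$ is at most

$$
\sum_j\pi_je^{y_j\cdot x_i^\circ}\le1+C/\sqrt N .
$$

By Jensen's inequality, the conditional mean of $\sum_ip_i\log Z_i$ is at most $C/\sqrt N$. This sum is a Lipschitz function of the samples with constant $R(\sum_i p_i^2)^{1/2}=O(1/N)$, so it concentrates. Therefore

$$
\min\mathcal L\le-Q(\hat P)+o(1). \tag{7}
$$

**Step 2: a coupling of samples and classes.** All estimates in this step are uniform in $\Pi$. Fix $T>0$ and put

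$$
f(h)=\exp\big(\max\{-T,\min\{h,T\}\}\big),\qquad F_{ik}=\frac{f(y_k\cdot x_i)}{\mathbb E_\xi f(y_k\cdot\xi)}\in[e^{-2T},e^{2T}].
$$

Lemma 2 gives $\max_k|\sum_ip_iF_{ik}-1|=o(1)$. For the row means $\bar F_i=\sum_k\pi_kF_{ik}$ we use the Gaussian bound

$$
|\operatorname{Cov}(f(y\cdot\xi),f(y'\cdot\xi))|\le \operatorname{Lip}(f)^2|y\cdot y'|.
$$

Together with Lemma 2 and (6), it gives

$$
\sum_ip_i(\bar F_i-1)^2\le C_T\sum_{j,k}\pi_j\pi_k|y_j\cdot y_k|+o(1)=o(1).
$$

So there is a sequence $\varepsilon_N\to0$ for which the rows with $|\bar F_i-1|>\varepsilon_N$ have $p$-mass $o(1)$. Set $D_{ik}=0$ on these rows and $D_{ik}=F_{ik}-\bar F_i$ on the others. Define

$$
F'_{ik}=1+D_{ik}-\sum_{i'}p_{i'}D_{i'k}.
$$

The last sum is $o(1)$ uniformly in $k$. Thus, w.h.p., $F'_{ik}\in[e^{-2T}/2,2e^{2T}]$, and $\max_k\sum_ip_i(F'_{ik}-F_{ik})^2=o(1)$. The marginals are now exact:

$$
\sum_k\pi_kF'_{ik}=1,\qquad\sum_ip_iF'_{ik}=1. \tag{8}
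$$

As $T\to\infty$, the function $f(y\cdot\xi)/\mathbb Ef(y\cdot\xi)$ converges in $L^2$ to $e^{y\cdot\xi-\|y\|^2/2}$, uniformly over $\|y\|\le R$. This limit is the density of $\mathcal N(y,I)$ relative to $\mathcal N(0,I)$. Lemma 2 and the Cauchy–Schwarz inequality therefore give, uniformly in $k$,

$$
\Big\|\sum_ip_iF'_{ik}x_i-y_k\Big\|+\Big|\sum_ip_iF'_{ik}\log F'_{ik}-\frac{\|y_k\|^2}2\Big|\le\epsilon(T)+o(1), \tag{9}
$$

where $\epsilon(T)\to0$ as $T\to\infty$.

**Step 3: lower bound.** Let $\|\theta\|_\pi^2=\sum_k\pi_k\|\theta_k\|^2$. Jensen's inequality gives $\mathcal L\ge-2R\|\theta\|_\pi+c\|\theta\|_\pi^2$, while $\mathcal L=0$ at $\theta=0$, $b'=0$. So $\|\theta\|_\pi$ is bounded at near-minimizers.

Consider a near-minimizer and apply Step 2 with $\Pi=\hat W\hat W^\top$. Let $q_i(k)=\pi_kF'_{ik}$, and let $\hat q_i$ be the softmax output on $x_i$. Then

$$
\log Z_i=\sum_kq_i(k)\{\theta_k\cdot x_i+b'_k-\log F'_{ik}\}+\mathrm{KL}(q_i\|\hat q_i).
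$$

Insert this into $\mathcal L$. The biases cancel by (8). Using (9) and $\theta_k\cdot\tilde x_k=(1+\zeta_k)\theta_k\cdot y_k$, and completing the square, we obtain

$$
\mathcal L\ge-Q(\Pi)+\frac12\sum_k\pi_k\zeta_k\|\theta_k-y_k\|^2+\sum_ip_i\mathrm{KL}(q_i\|\hat q_i)-C\epsilon(T)-o(1).
$$

Comparison with (7) yields

$$
\{Q(\hat P)-Q(\Pi)\}+\frac12\sum_k\pi_k\zeta_k\|\theta_k-y_k\|^2+\sum_ip_i\mathrm{KL}(q_i\|\hat q_i)\le C\epsilon(T)+o(1). \tag{10}
$$

All three terms are nonnegative. The first two do not depend on $T$, so they tend to zero. Lemma 1 now gives $\|\Pi-\hat P\|_F^2=o(N)$. Since $\sum_k\|(\Pi-\hat P)\tilde x_k\|^2\le R^2\|\Pi-\hat P\|_F^2$, part (a) follows.

**Step 4: biases.** Apply Pinsker's inequality to the third term of (10), and let $T\to\infty$ after $N\to\infty$. This shows that

$$
e^{\theta_k\cdot x_i+b'_k}/Z_i-e^{y_k\cdot x_i-\|y_k\|^2/2}\to0
$$

in $p\otimes\pi$-measure. By Lemma 2, $y_k\cdot x_i$ is bounded and $(\theta_k-y_k)\cdot x_i$ tends to zero in $L^2(p\otimes\pi)$. We may therefore take logarithms and conclude that $b'_k+\|y_k\|^2/2-\log Z_i\to0$ in measure. By Fubini's theorem, this holds in $\pi$-measure for some single sample $i$. Taking its $\log Z_i$ as the common shift and using $\|\hat v_k\|=\|\theta_k\|$ proves (b). ∎

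### 3.3 Proof that no reweighting achieves the maximum overlap

Put $\lambda_*=1/\gamma$ and $m_*=m(1,1,\lambda_*)$. A *learning algorithm* is any possibly randomized map from the data to an $N\times d$ matrix $W$ with orthonormal columns. It may know every parameter except $U$.

**Theorem 2.**

*(a) Let $U$ be uniformly random. Every learning algorithm satisfies $\limsup\mathbb E\,m_N(W)\le m_*$. If $\mathbb E\,m_N(W)\to m_*$, then $\|WW^\top-\hat W\hat W^\top\|_F^2=o(N)$, where $\hat W$ is the unweighted network with decay $\lambda_*$.*

*(b) The equality $m(s,\tau,\lambda)=m_*$ holds if and only if*

$$
\tau_l=1\ \text{ for all }l,\qquad\text{and}\qquad \frac{s_l^2(\nu_l+\lambda_*)}{s_l\nu_l+\lambda}\ \text{ does not depend on }l. \tag{11}
$$

*Otherwise $m(s,\tau,\lambda)<m_*$.*

The unweighted network attains $m_*$ for every $U$, so it is also asymptotically minimax. The strict statements rest on the following lemma, proved in Appendix A.

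**Lemma 3.** *Let $Y$ be a centered Gaussian $N\times K'$ matrix, $K'\asymp N$, whose covariance as a vector has spectrum in $[c/N,C/N]$. Let $o_1,o_2,\ldots\in\mathbb R^n$ be its ordered left singular vectors, or its ordered right singular vectors.*

*Fix $\eta>0$. Let $J$ be a deterministic symmetric matrix with $\|J\|\le1$ that has two eigenvalues at distance at least $\eta$, each of multiplicity at least $\eta n$. Let $I,I'\subset\{1,\dots,\min(N,K')\}$ be disjoint deterministic sets of size $q\asymp N$, with $4\mid q$ and $q\le\eta n/10$. Then, for some $\varepsilon>0$, w.h.p.*

$$
\sum_{i\in I,\,j\in I'}(o_i^\top Jo_j)^2\ge\varepsilon N .
$$

*Proof of Theorem 2(a).* The ordinary class means $\bar x_k$ are sufficient for $P$, and $g_k^*=\sqrt{n_k}\,\bar x_k$ has law $\mathcal N(0,I+\gamma\nu_kP)$. Put

$$
\beta_k=\frac{\nu_k}{\nu_k+\lambda_*},\qquad B_*=\frac1N\sum_k\beta_kg_k^*g_k^{*\top}.
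$$

Since $(I+\gamma\nu_kP)^{-1}=I-\beta_kP$, the posterior density of $P$ is proportional to $\exp\{\frac N2\operatorname{tr}PB_*\}$. By (2), $B_*$ is exactly the matrix $B$ of the unweighted network with $\lambda=\lambda_*$.

Work in an eigenbasis of $B_*$, with eigenvalues $\Lambda_1\ge\Lambda_2\ge\cdots$ and leading rank-$d$ projector $P_*$. The posterior is invariant under sign changes of the basis vectors. Hence $\bar P=\mathbb E[P\mid\text{data}]$ is diagonal, say with entries $h_i$.

Under an infinitesimal rotation of the $(i,j)$ plane, the entries $P_{ij},P_{ii},P_{jj}$ change at the rates $P_{ii}-P_{jj},\,-2P_{ij},\,2P_{ij}$. Integration by parts against the uniform measure gives

$$
h_i-h_j=N(\Lambda_i-\Lambda_j)\,\mathbb E[P_{ij}^2\mid\text{data}]. \tag{12}
$$

Thus $h_1\ge h_2\ge\cdots$, and $P_*$ maximizes the posterior mean overlap $\operatorname{tr}(\bar P\Pi)/r$ over rank-$d$ projectors. Lemma 1 proves the first assertion.

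For the second, let $q$ be a multiple of four with $q/N$ tending to a small positive constant. Take $I=(d-3q,d-2q]$ and $I'=(d-q,d]$. These sets are separated by $q$ eigenvalues, so Lemma 1 gives $\Lambda_i-\Lambda_j\ge c>0$ on $I\times I'$ w.h.p.

Apply Lemma 3 conditionally on $U$, with $J=P$ and with the columns $\sqrt{\beta_k/N}\,g_k^*$. It gives $\sum_{I\times I'}P_{ij}^2\ge\varepsilon N$ w.h.p. The posterior mean of this sum is then at least $\varepsilon N/2$ w.h.p. Summing (12) over $I\times I'$ gives

$$
q^2(h_{d-3q}-h_d)\ge c\varepsilon N^2/2 .
$$

The same argument with $(d,d+q]$ and $(d+2q,d+3q]$ bounds $h_d-h_{d+3q}$ from below. By (5) with $A=\bar P$, there is $c'>0$ such that, w.h.p., every rank-$d$ projector satisfies

$$
\operatorname{tr}\bar P(P_*-\Pi)\ge c'\big(\|P_*-\Pi\|_F^2-6q\big).
$$

For an optimal algorithm and $\Pi=WW^\top$, the left side is nonnegative and has expectation $o(N)$. Since $q/N$ can be arbitrarily small, $\|P_*-\Pi\|_F^2=o(N)$. Theorem 1 completes the proof. ∎

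*Proof of Theorem 2(b).* Condition (11) says that $\tau=1$ and $a\propto\beta$. It is sufficient because rescaling $B$ does not change its eigenvectors.

Conversely, suppose $m(s,\tau,\lambda)=m_*$. The proof of (a) gives $\|\hat P-P_*\|_F^2=o(N)$. Let $P_\circ$ be the leading rank-$d$ projector of $B_*+B$. Then

$$
\operatorname{tr}P_\circ(B_*+B)\ge\operatorname{tr}P_*(B_*+B)\ge\operatorname{tr}P_*B_*+\operatorname{tr}\hat PB-o(N).
$$

Since $\operatorname{tr}P_\circ B\le\operatorname{tr}\hat PB$, we get $\operatorname{tr}B_*(P_*-P_\circ)=o(N)$. Lemma 1 gives $\|P_\circ-P_*\|_F^2=o(N)$, and consequently

$$
\|(I-P_\circ)B_*P_\circ\|_F^2=o(N).
$$

We show that this is impossible when (11) fails. Write $B_*+B=YY^\top$ and $B_*=YJY^\top$, with $J$ diagonal, as follows.

- A reweighted class has $g_k=g_k^*$. It contributes the column $\sqrt{(\beta_k+a_k)/N}\,g_k$ to $Y$ and the entry $\beta_k/(\beta_k+a_k)$ to $J$.
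- A resampled class contributes the columns $\sqrt{\beta_k/N}\,g_k^*$ and $\sqrt{a_k/N}\,g_k$, and the entries $1$ and $0$. The noise parts of these two columns have correlation $\tau_k^{-1/2}$, which stays below one.

If (11) fails, then $Y$ and $J$ satisfy the hypotheses of Lemma 3, conditionally on $U$. Let $o_i$ be the right singular vectors of $Y$ and let $\Lambda_i^\circ$ be the eigenvalues of $YY^\top$. For small $q/N$, Lemma 1 and $YY^\top\succeq B_*$ give $\Lambda^\circ_{d+q}\ge c>0$ w.h.p. Hence, w.h.p.,

$$
\|(I-P_\circ)B_*P_\circ\|_F^2\ge\sum_{d-q<i\le d<j\le d+q}\Lambda_i^\circ\Lambda_j^\circ(o_i^\top Jo_j)^2\ge c^2\varepsilon N,
$$

which is the required contradiction. ∎

### 3.4 Behavior of the optimal weights

**Corollary 1.** *Let $L\ge2$. For each $\lambda>0$, exactly one normalized reweighting attains $m_*$. As a function of class size, it is strictly increasing if $\lambda<\lambda_*$, constant if $\lambda=\lambda_*$, and strictly decreasing if $\lambda>\lambda_*$. In particular:*

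1. *Some reweighting improves on the unweighted network if and only if $\lambda\ne\lambda_*$.*
2. *Weights for which $s_l\sqrt{\nu_l}$ is nonincreasing have overlap below $m_*$ for every $\lambda$. This includes square-root and class-balanced weights.*
3. *Every resampling has overlap below $m_*$ for every $\lambda$.*

*Proof.* Let $A$ be the constant in (11), and write $s=Au$ and $\lambda=At$. The condition becomes $u^2(\nu+\lambda_*)=u\nu+t$, that is,

$$
u=\frac{\nu+\sqrt{\nu^2+4t(\nu+\lambda_*)}}{2(\nu+\lambda_*)} .
$$

The normalization reads $\langle\nu u/t\rangle=\langle\nu\rangle/\lambda$. The ratio $u/t$ decreases strictly from $\infty$ to $0$ as $t$ grows. So $t$ is unique and increases with $\lambda$. At $\lambda=\lambda_*$ we have $t=\lambda_*$ and $u=1$.

For $t\neq\lambda_*$, the root $u$ lies strictly between $1$ and $\sqrt{t/\lambda_*}$, and

$$
\nu=\frac{t/u-\lambda_*u}{u-1}.
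$$

On that interval the right side decreases in $u$ if $t>\lambda_*$ and increases if $t<\lambda_*$. This proves the stated monotonicity.

Finally, $(u\nu)^2/(u\nu+t)=\nu^2/(\nu+\lambda_*)$ shows that $u\nu$ increases with $\nu$. Hence $u^2\nu=(u\nu+t)\nu/(\nu+\lambda_*)$ increases strictly. The three assertions follow from Theorem 2(b). ∎

### 3.5 A further simplified model with narrow features

The overlap is one number for all classes, so one may ask whether rebalancing at least helps the classes that it favors. With $\hat\theta_k=\hat W\hat v_k$ and averages over the classes of group $l$, define

$$
S_l=\frac{(\operatorname{avg}_k\hat\theta_k\cdot\mu_k)^2}{\operatorname{avg}_k\|\hat\theta_k\|^2}.
$$

On a fresh input from class $k$, the score $\hat\theta_k\cdot x$ has mean $\hat\theta_k\cdot\mu_k$ and variance $\|\hat\theta_k\|^2$. On a typical other class its mean is negligible, since $\sum_j(\hat\theta_k\cdot\mu_j)^2\le R^2\|\hat\theta_k\|^2$. Thus $S_l$ is the test signal-to-noise ratio of the logits of group $l$. It is unchanged by shifting these logits or by rescaling them together.

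Take $d=r$ and let $\rho\to0$ after $N\to\infty$, with the other parameters fixed. Put $\psi_l=a_l\chi/(1-a_l\chi)$, where $\chi\in(0,1/\max_la_l)$ is the unique solution of $\kappa\langle e\psi\rangle=1$.

**Theorem 3.** *The following hold in this limit.*

*(a) The overlap and the signal-to-noise ratios satisfy*

$$
m\to m_0=\frac{(1-\kappa\langle\psi^2\rangle)_+}{1+\kappa\langle e\psi^2\rangle},\qquad S_l\to\frac{\gamma e_lm_0^2}{1+e_lm_0}. \tag{13}
$$

*Among all weights and decays, the unweighted network with $\lambda=\lambda_*$ maximizes the limit of $S_l$ for every group simultaneously.*

*(b) Let $L\ge2$. Give the unweighted network any decay $\lambda\le\lambda_*$, and give the other two networks arbitrary decays. Then*

$$
m_0^{\rm unweighted}\ \ge\ m_0^{\rm square\ root}\ \ge\ m_0^{\rm balanced}.
$$

*Each inequality is strict unless its left side is zero.*

*(c) If $\kappa(\gamma\nu_1)^2\le f_1$, class-balanced weights give $m_0=0$ for every $\lambda$, however large the other classes are. If $\kappa\gamma^2\langle\nu^2\rangle>1$, the overlap of the unweighted network with $\lambda=\lambda_*$ is the root in $(0,1)$ of*

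$$
\kappa(1-m_0)\Big\langle\frac{\gamma^2\nu^2}{1+\gamma\nu m_0}\Big\rangle=1. \tag{14}
$$

For example, take $\kappa=2$ and two equally numerous groups with $\gamma\nu=(1/2,\,50)$. The imbalance ratio is 100. The tuned unweighted network has $m_0>0.98$, whereas the class-balanced network has $m_0=0$.

*Proof.* (a) The limits (13) are proved in Appendix B. The limit of $S_l$ increases with $m_0$ and with $e_l\le\gamma\nu_l$, so Theorem 2 gives the last assertion.

(b) Compare two profiles $a,a'$ for which $a'/a$ is strictly decreasing in $l$. Both comparisons have this form, since the three profiles are proportional to

$$
\frac{\nu}{\nu+\lambda},\qquad \frac1{\sqrt\nu+\text{const}},\qquad\frac1\nu .
$$

Let $m_0$ be the overlap for $a$, and put $F=(1+m_0e)\psi/e$. By (13),

$$
\kappa\langle e\psi F\rangle\ge1-m_0,\qquad\text{with equality if }m_0>0. \tag{15}
$$

Suppose first that $F$ is nonincreasing. The difference $\psi'-\psi$ has the sign of $a'\chi'-a\chi$ and satisfies $\langle e(\psi'-\psi)\rangle=0$. It therefore changes sign once, from positive to negative, and $\langle Fe(\psi'-\psi)\rangle\ge0$. It follows that

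$$
\begin{aligned}
\kappa\langle(1+m_0e)\psi'^2\rangle&=\kappa\langle e\psi F\rangle+2\kappa\langle Fe(\psi'-\psi)\rangle+\kappa\langle(1+m_0e)(\psi'-\psi)^2\rangle\\
&>1-m_0 .
\end{aligned}
$$

By (13), either $m_0'<m_0$ or both vanish.

For square-root weights, $\psi$ decreases, and so does $F$. For the unweighted network, put $w=\gamma\lambda\le1$. Then

$$
F=\frac{\chi(1+m_0e)}{w+(1-\chi)e},
$$

which is nonincreasing if $\chi\le1-m_0w$.

If instead $\chi>1-m_0w$, then $F>\chi/w>1-m_0$, and (15) forces $m_0=0$. In that case $\psi>e$, so $\kappa\langle e^2\rangle<1$. The Cauchy–Schwarz inequality applied to $\kappa\langle e\psi'\rangle=1$ gives $\kappa\langle\psi'^2\rangle>1$. Hence $m_0'=0$ as well.

(c) For class-balanced weights, $e_la_l$ is constant, so $e_l\psi_l$ is largest at $l=1$. Thus $\psi_1\ge1/(\kappa e_1)$, and

$$
\kappa\langle\psi^2\rangle\ge f_1/(\kappa e_1^2)\ge1 .
$$

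For the tuned unweighted network, let $m_0$ solve (14) and take $\chi=1-m_0$. Then $\psi=(1-m_0)e/(1+m_0e)$. This gives $\kappa\langle e\psi\rangle=1$ and $\kappa\langle(1+m_0e)\psi^2\rangle=1-m_0$, as (13) requires. ∎

### 3.6 Relevance to DNNs

Theorem 1 separates two effects of imbalance.

In the feature layer, unweighted training assigns class $k$ the coefficient $\nu_k/(\nu_k+\lambda)$. At $\lambda=\lambda_*$ this is the coefficient that the posterior assigns to it. Class balancing replaces it by a multiple of $1/\nu_k$, which is largest for the noisiest class means.

In the last layer, unweighted training adds $\log n_k$ to the bias and shrinks rare classes more strongly through $c_k$. Logit adjustment (Menon et al., 2021) and the classifier rescaling of Kang et al. (2020) act on these two terms and leave the features intact. The role of $\lambda$ also agrees with the experiments of Alshammari et al. (2022), where tuning the weight decay of plain cross entropy greatly improved long-tailed recognition.

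These comparisons are qualitative. The theorems concern global minimizers and a linear feature layer. Class separations stay bounded as $K$ grows, so the model does not describe a regime of high top-1 accuracy.

## 4 Conclusion

We have solved cross-entropy training of an orthonormal feature layer and a softmax classifier for extensively many Gaussian classes sharing a subspace. In this model the observation of Kang et al. about features holds in a strong form. With the right weight decay, no learning algorithm can guarantee a larger overlap than unweighted training, and every optimal algorithm finds asymptotically the same features. Reweighting can only compensate for a mistuned decay.

Theorems 1 and 2 cover every rank and width allowed in sec. 2. The ranking of the three schemes and the result for individual groups are proved only in the narrow limit. Extending these two statements remains open, as do unequal class variances, anisotropic centers and nonlinear feature maps.

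## Appendix A. Small-ball computation

We prove Lemma 3. The density of $Y$ is at most $e^{C_1N^2}$ times that of a matrix with independent $\mathcal N(0,C/N)$ entries. For the latter matrix, the singular vectors are, up to signs, columns of a Haar orthogonal matrix. So let $O,O'$ be two disjoint blocks of $q$ columns of a Haar matrix. It suffices to prove

$$
\Pr\big(\|O'^\top JO\|_F^2\le\varepsilon n\big)\le(C_2\varepsilon)^{q^2/8} \tag{16}
$$

for large $n$, with $C_2$ independent of $\varepsilon\in(0,1)$, and then to take $\varepsilon$ small. We may assume that $J$ is diagonal.

We use the standard chi-square bound. If the covariance of a centered Gaussian vector $X$ has at least $D$ eigenvalues that are at least $v$, then

$$
\Pr(\|X\|^2\le x)\le\{3x/(Dv)\}^{D/2}. \tag{17}
$$

Generate $[O,O']$ by the QR decomposition of an $n\times2q$ matrix $[Z,Z']$ with independent $\mathcal N(0,1/n)$ entries. The triangular factor is independent of $[O,O']$. The event $\mathcal G$ that its singular values lie in $[1/2,2]$ has probability at least $1/2$ for large $n$. Put

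$$
T=(I-OO^\top)JZ=JZ-ZA,\qquad A=(Z^\top Z)^{-1}Z^\top JZ .
$$

On $\mathcal G$ we have $\|A\|\le4$ and $\|Z'^\top T\|_F\le4\|O'^\top JO\|_F$. The probability in (16) is therefore at most

$$
2\Pr\big(\mathcal G,\ \|Z'^\top T\|_F^2\le16\varepsilon n\big).
$$

Let $t=\varepsilon^{1/4}$ and distinguish two cases.

**Case 1: $T$ has at least $q/2$ singular values that are at least $t$.** Condition on $Z$ and apply (17) to $Z'^\top T$ with $D=q^2/2$ and $v=t^2/n$. The contribution is at most $(C\varepsilon)^{q^2/8}$.

**Case 2: it has fewer.** Then some $q\times(q/2)$ matrix $S$ with orthonormal columns satisfies $\|TS\|\le t$. Approximate $S$ and $AS$ by $t$-nets, in operator norm, of the set of such matrices and of the ball of radius $4$. There are at most $(C/t)^{q^2}$ pairs $(S_0,S_1)$ of net points. On $\mathcal G$, one of them satisfies

$$
\|JZS_0-ZS_1\|\le5t,\qquad\text{and hence}\qquad \|JZS_0-ZS_1\|_F^2\le25t^2q/2 .
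$$

Fix a pair. The rows of $JZS_0-ZS_1$ are independent. A row with diagonal entry $j$ of $J$ has covariance $(jS_0-S_1)^\top(jS_0-S_1)/n$.

For the two distinguished eigenvalues $j_1,j_2$, the matrices $j_1S_0-S_1$ and $j_2S_0-S_1$ differ by $(j_1-j_2)S_0$. By Weyl's inequality, one of them has $q/4$ singular values that are at least $\eta/2$. It governs at least $\eta n\ge8q$ rows. So (17) applies with $D=2q^2$ and $v=\eta^2/(4n)$, and gives probability at most $(Ct^2)^{q^2}$.

A union bound over the pairs gives $(C\varepsilon)^{q^2/4}$. Together the two cases prove (16). ∎

## Appendix B. Computational details for sec. 3.5

We prove (13) by locating the leading eigenvalues of $B+tP$ and differentiating their sum. For $G\in(0,1/\max_la_l)$, put

$$
z(G)=\frac1G+\kappa\Big\langle\frac a{1-aG}\Big\rangle,\qquad \varphi(G)=\frac1G-\kappa\Big\langle\frac{ae}{1-aG}\Big\rangle .
$$

The function $z$ has a unique minimizer $\chi_c$. The function $\varphi$ decreases strictly from $+\infty$ to $-\infty$. Let $\chi_t$ solve $\varphi(\chi_t)=t$, so that $\chi_0=\chi$.

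We need standard facts about the pure-noise matrix, that is, $B$ with $e=0$. Its limiting spectral law has right edge $E=z(\chi_c)$. The Stieltjes transform $G(x)$ of that law maps $(E,\infty)$ decreasingly onto $(0,\chi_c)$, with inverse $z$ (Silverstein & Choi, 1995). Its largest eigenvalue tends to $E$ (Bai & Silverstein, 1998).

**Leading eigenvalues.** Write $B=YY^\top$ with columns $\sqrt{a_k/N}\,g_k$. In a basis adapted to $P$, split $Y$ into its $r$ signal rows $Y_1$ and its other rows $Y_0$. These blocks are independent, and $Y_0$ is a pure-noise matrix with $r$ rows deleted.

Fix $x>E$. W.h.p. $x-Y_0Y_0^\top$ is positive definite. Its Schur complement in $x-B-tP$ is

$$
(x-t)I-Y_1\mathcal RY_1^\top,\qquad \mathcal R=(I-Y_0^\top Y_0/x)^{-1}.
$$

Before the rows are deleted, the Sherman–Morrison formula and concentration of quadratic forms give $\mathcal R_{kk}\to1/(1-a_kG(x))$. Deletion changes $\mathcal R$ by a matrix of bounded norm and rank at most $r$. It therefore changes the group averages of the diagonal by $O(\rho)$.

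Conditionally on $Y_0$, the Hanson–Wright inequality and a net of the unit sphere in $\mathbb R^r$ show that $Y_1\mathcal RY_1^\top$ is within $O(\sqrt\rho)$ of its mean in operator norm. So, w.h.p., the Schur complement equals

$$
\{\varphi(G(x))-t\}I+O(\sqrt\rho).
$$

For small $\rho$, the number of eigenvalues of $B+tP$ above $x$ is thus $r$ if $\varphi(G(x))<t$, and zero if $\varphi(G(x))>t$. By interlacing, its $r$-th eigenvalue is at least the $2r$-th eigenvalue of the pure-noise matrix, which tends to $E$ as $\rho\to0$. Hence, in the iterated limit,

$$
\Phi_N:=\frac1r\max_{\Pi}\operatorname{tr}\Pi(B+tP)\to\Phi:=z(\min\{\chi_t,\chi_c\}),
$$

where $\Pi$ ranges over rank-$r$ projectors.

**Derivatives.** At $t=0$,

$$
\frac{z'(\chi)}{\varphi'(\chi)}=\frac{1-\kappa\langle\psi^2\rangle}{1+\kappa\langle e\psi^2\rangle},
$$

and this is positive exactly when $\chi<\chi_c$. Put $\bar\chi=\min\{\chi,\chi_c\}$. Implicit differentiation gives

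$$
\partial_t\Phi=m_0,\qquad \partial_{a_l}\Phi=\frac{\kappa f_l(1+e_lm_0)}{(1-a_l\bar\chi)^2},\qquad \partial_{e_l}\Phi=\frac{\kappa f_la_lm_0}{1-a_l\bar\chi}.
$$

The two branches have the same gradient at $\chi=\chi_c$, because $z'(\chi_c)=0$. So $\Phi$ is differentiable there too.

The function $\Phi_N$ is convex in $t$ and in $a_l$. It is also convex in a factor $u$ multiplying $Pg_k$ for all $k$ in group $l$, which replaces $1+e_l$ by $u^2(1+e_l)$. Subgradients of convex functions converge wherever their pointwise limit is differentiable. Taking the subgradients supplied by the maximizer $\hat P$ gives $\operatorname{tr}(P\hat P)/r\to m_0$ and, with averages over group $l$,

$$
\operatorname{avg}_k\frac{\|\hat Pg_k\|^2}{r}\to\frac{1+e_lm_0}{(1-a_l\bar\chi)^2},\qquad 
\operatorname{avg}_k\frac{g_k^\top P\hat Pg_k}{r}\to\frac{(1+e_l)m_0}{1-a_l\bar\chi}. \tag{18}
$$

**Signal-to-noise ratios.** We have $\tilde x_k=\sqrt{\gamma/(e_kr)}\,g_k$. Gaussian regression gives

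$$
\mu_k=\frac{e_k}{1+e_k}P\tilde x_k+\mu_k',
$$

where $\mu'_k$ is centered, independent of all $\tilde x_j$, and has covariance at most $\gamma I/r$. Its contribution to $\mu_k\cdot\hat P\tilde x_k$ vanishes as $N\to\infty$.

By Theorem 1(a), we may replace $\hat\theta_k$ by $c_l\hat P\tilde x_k$ in $S_l$, and the factor $c_l$ cancels. Then (18) gives

$$
S_l\to\frac{\gamma}{e_l}\Big(\frac{e_l}{1+e_l}\Big)^2\frac{(1+e_l)^2m_0^2}{1+e_lm_0}=\frac{\gamma e_lm_0^2}{1+e_lm_0}.\qquad∎
$$

## References

- S. Alshammari, Y.-X. Wang, D. Ramanan, S. Kong. Long-tailed recognition via weight balancing. *CVPR*, 2022.
- S. Arora, Y. Li, Y. Liang, T. Ma, A. Risteski. A latent variable model approach to PMI-based word embeddings. *TACL* 4, 2016.
- K. Asgari, A. Montanari, B. Saeed. Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv:2502.01953, 2025.
- Z. D. Bai, J. W. Silverstein. No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. *Ann. Probab.* 26, 1998.
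- J. K. Behne, G. Reeves. Fundamental limits for rank-one matrix estimation with groupwise heteroskedasticity. *AISTATS*, 2022.
- O. Besson, N. Dobigeon, J.-Y. Tourneret. Minimum mean square distance estimation of a subspace. *IEEE Trans. Signal Process.* 59, 2011.
- P. J. Bickel, G. Kur, B. Nadler. Projection pursuit in high dimensions. *PNAS* 115, 2018.
- T. Cai, A. Chakraborty, S. Kpotufe. The geometry of multitask learning: Sharp rates for shared subspace estimation. arXiv:2610.40713, 2026.
- K. Cao, C. Wei, A. Gaidon, N. Arechiga, T. Ma. Learning imbalanced datasets with label-distribution-aware margin loss. *NeurIPS*, 2019.
- W. Hachem, P. Loubaton, J. Najim. Deterministic equivalents for certain functionals of large random matrices. *Ann. Appl. Probab.* 17, 2007.
- D. Hong, F. Yang, J. A. Fessler, L. Balzano. Optimally weighted PCA for high-dimensional heteroscedastic data. *SIAM J. Math. Data Sci.* 5, 2023.
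- S.-L. Huang, X. Xu, L. Zheng, G. W. Wornell. An information theoretic interpretation to deep neural networks. *ISIT*, 2019.
- B. Kang, S. Xie, M. Rohrbach, Z. Yan, A. Gordo, J. Feng, Y. Kalantidis. Decoupling representation and classifier for long-tailed recognition. *ICLR*, 2020.
- B. Loureiro, G. Sicuro, C. Gerbelot, A. Pacco, F. Krzakala, L. Zdeborová. Learning Gaussian mixtures with generalized linear models: Precise asymptotics in high dimensions. *NeurIPS*, 2021.
- J. Lyu, K. Zhou, Y. Zhong. A statistical theory of overfitting for imbalanced classification. arXiv:2502.11323, 2025.
- A. K. Menon, S. Jayasumana, A. S. Rawat, H. Jain, A. Veit, S. Kumar. Long-tail learning via logit adjustment. *ICLR*, 2021.
- F. Mignacco, F. Krzakala, Y. M. Lu, P. Urbani, L. Zdeborová. The role of regularization in classification of high-dimensional noisy Gaussian mixture. *ICML*, 2020.
- X. Niu, L. Su, J. Xu, P. Yang. Learning with shared representations: Statistical rates and efficient algorithms. arXiv:2409.04919, 2024.
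- T. Obuchi, T. Tanaka. When resampling/reweighting improves feature learning in imbalanced classification? A toy-model study. *TMLR*, 2025. arXiv:2409.05598.
- A. B. Owen. Infinitely imbalanced logistic regression. *JMLR* 8, 2007.
- J. W. Silverstein, S.-I. Choi. Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.* 54, 1995.
- N. Stromberg, C. Thrampoulidis, L. Sankar. Thumb on the scale: Optimal loss weighting in last layer retraining. arXiv:2506.20025, 2025.
- C. Thrampoulidis, S. Oymak, M. Soltanolkotabi. Theoretical insights into multiclass classification: A high-dimensional asymptotic view. *NeurIPS*, 2020.
- S. Wagner, R. Couillet, M. Debbah, D. T. M. Slock. Large system analysis of linear precoding in correlated MISO broadcast channels under limited feedback. *IEEE Trans. Inf. Theory* 58, 2012.
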